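\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}

\newtheorem{thm}{Theorem}

\begin{document}

\title{Reverse isoperimetry for parallel sets by double counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A\subset\R^d$ be Borel, let $K\subset\R^d$ be compact and convex, and let
$r>0$. A theorem of Nayar says that if $A+rK$ has finite volume, then its upper
surface area relative to $K$ is at most $d/r$ times that volume. We give a short
self-contained proof. One exchange of the order of integration yields a formula
for the volume of the sum of an open set and $rK$, and the inequality can be
read off from it.

For the Euclidean unit ball $K=B_2^d$, the same formula bounds the upper
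Gaussian surface area of $A+rB_2^d$ by $d/r+\sqrt d$. For $r\le\sqrt d$ this is
optimal up to a factor $2e$.
\end{abstract}

\noindent 2020 \emph{Mathematics Subject Classification}: Primary 52A40;
Secondary 28A75, 60G15.

\section{Introduction}

Let $K\subset\R^d$ be a non-empty compact convex set and let $r>0$. The
$(r,K)$-parallel set of a Borel set $A\subset\R^d$ is
$A_{r,K}=A+rK=\{a+ry:\ a\in A,\ y\in K\}$. We shorten this to $A_r$ when $K$ is
the Euclidean unit ball $B_2^d$. With $|\cdot|$ denoting volume, the upper
surface area relative to $K$ of a set $E$ of finite volume is
\[
  |\partial_K E|_+=\limsup_{\e\to0^+}\frac{|E+\e K|-|E|}{\e}.
\]
The sets $A_{r,K}$ are analytic, hence Lebesgue measurable. (The proof of
Theorem~\ref{thm:1} does not use this fact, and works for any set $A$ if
$|\cdot|$ is read as outer measure.)

Jog \cite{J20} bounded the ratio of the surface area of $A_r$ to its volume by
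$2^{2d-1}d/r$ for compact $A$. The main theorem of Nayar's note \cite{N21} gives
the sharp constant $d/r$ for general $K$. Our purpose is to give a simpler proof
of that theorem, which we state as follows.

\begin{thm}\label{thm:1}
Let $A\subset\R^d$ be Borel and let $K\subset\R^d$ be a non-empty compact convex
set of dimension $k\le d$. Then
\begin{equation}\label{eq:growth}
  |A+sK|\le (s/r)^k\,|A+rK|,\qquad 0<r\le s.
\end{equation}
Consequently, whenever $|A_{r,K}|<\infty$, so that the surface area is defined,
\begin{equation}\label{eq:main}
  |\partial_K A_{r,K}|_+\le\frac kr\,|A_{r,K}|\le\frac dr\,|A_{r,K}|.
\end{equation}
Equality holds throughout when $A$ is a point.
\end{thm}

All the difficulty lies in \eqref{eq:growth}. In \cite{N21} it is quoted, for
compact $A$ and with exponent $d$, from Fradelizi and Marsiglietti
\cite[Proposition 2.1]{FM14}. They derive it from the continuity of the parallel
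volume, obtained by the coarea formula, and from a stronger inequality for its
increments. That inequality is due to Kneser \cite{K51} for the ball and to
Stach\'o \cite{S76} for symmetric convex bodies. For non-symmetric bodies with
the origin in the interior, Fry\v{s} \cite[Theorem 3.4]{F25} deduces it from work
of Chambolle, Lussardi and Villa \cite{CLV21}. For finite $A$, the monotonicity
of $t^{-d}|A+tK|$ is also a theorem of Rehder \cite{R80} (whose paper we know
only through its statement). For the ball and compact $A$, Mennucci \cite{M19}
gave two proofs that the perimeter of $A_r$ is at most
$\frac dr|A_r\setminus A|$.

The usual elementary route to such results starts with a finite set $A$. One
divides space into nearest-point cells for the gauge of $K$, breaks ties, checks
that the cells are star-shaped, and rescales each cell about its centre. A
limiting argument then gives infinite $A$. Since the gauge needs an interior
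point, lower-dimensional $K$ requires a further reduction.

The proof below has no gauge, no cells, no approximation by finite sets and no
case distinction on $K$. Its tools are Tonelli's theorem and the outer
regularity of Lebesgue measure. We measure a union by letting the sets that
cover a point share that point equally. This device is not new: in probability
it is the harmonic mean formula of Aldous \cite{A89}. Our observation, which we
have not seen elsewhere, is that for translates of $tK$ the resulting integrand
is monotone in $t$ after a change of variables. The exponent $k$ comes out at no
cost; it could also be obtained from the full-dimensional case by slicing.

The same formula applies to the standard Gaussian measure $\gamma_d$, with
density $\varphi(x)=(2\pi)^{-d/2}e^{-|x|^2/2}$. Put
\[
  \gamma_d^+(\partial E)
  =\limsup_{\e\to0^+}\frac{\gamma_d(E_\e)-\gamma_d(E)}{\e}.
\]
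Improving an exponential estimate from \cite{J20}, Nayar \cite[Theorem 2]{N21}
showed that $\gamma_d^+(\partial A_r)\le18d\max(\sqrt d,r^{-1})$. We get a
smaller bound by a shorter argument.

\begin{thm}\label{thm:2}
If $A\subset\R^d$ is Borel and $r>0$, then
\[
  \gamma_d^+(\partial A_r)\le\frac dr+\sqrt d .
\]
\end{thm}

For $r\le\sqrt d$ the right-hand side is at most $2d/r$, and the standard
Boolean model shows that this is the correct order. Let $A$ be a Poisson point
process in $\R^d$ of intensity $1/|rB_2^d|$. A given point lies in $A_t$ with
probability $1-e^{-(t/r)^d}$, so $\mathbb{E}\,\gamma_d(A_t)=1-e^{-(t/r)^d}$. The
derivative of this function at $t=r$ is $d/(er)$. By \eqref{eq:quotient} below,
the quotients $(\gamma_d(A_{r+\e})-\gamma_d(A_r))/\e$ are bounded uniformly in
$A$ and $\e\in(0,1]$. The reverse Fatou lemma along $\e=1/n$ therefore gives a
realization with $\gamma_d^+(\partial A_r)\ge d/(er)$. At $r=1$ this may be
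compared with the lower bound $0.28\,d^{1/4}$ noted in \cite{N21}.

\section{Proofs}

We write $|\cdot|_k$ for $k$-dimensional Lebesgue measure on the affine
subspaces parallel to the affine hull of $K$ (counting measure if $k=0$).
Integrals over $K$ are taken with respect to this measure. If $K$ has interior
points, it is ordinary volume.

\begin{proof}[Proof of Theorem \ref{thm:1}]
For an open set $U\subset\R^d$ and $t>0$, let
\[
  f_t(x)=|U\cap(x-tK)|_k=t^k\int_K\1_U(x-ty)\,\dd y .
\]
This is a finite Borel function. It is positive exactly on $U+tK$, because an
open set that meets a $k$-dimensional convex set meets it in positive
$k$-dimensional measure. Tonelli's theorem and the substitution $x=u+ty$ give
\begin{equation}\label{eq:key}
\begin{split}
  |U+tK|=\int_{U+tK}\frac{f_t(x)}{f_t(x)}\,\dd x
  &=t^k\int_K\int_{U+ty}\frac{\dd x\,\dd y}{f_t(x)}\\
  &=t^k\int_K\int_U\frac{\dd u\,\dd y}{|U\cap(u+t(y-K))|_k}.
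\end{split}
\end{equation}
For $y\in K$ the set $y-K$ is convex and contains the origin, so $t(y-K)$ grows
with $t$. Hence $t^{-k}|U+tK|$ is non-increasing in $t$.

Now let $G$ be any open set containing $A+rK$. The set
$U=\{u:\ u+rK\subset G\}$ contains $A$, and it is open because $K$ is compact.
Thus, for $s\ge r$,
\begin{equation}\label{eq:outer}
  |A+sK|\le|U+sK|\le(s/r)^k\,|U+rK|\le(s/r)^k\,|G|.
\end{equation}
Taking the infimum over $G$ proves \eqref{eq:growth}.

By convexity $A_{r,K}+\e K=A+(r+\e)K$, so \eqref{eq:growth} yields
\[
  |\partial_K A_{r,K}|_+\le\lim_{\e\to0^+}\frac{(1+\e/r)^k-1}{\e}\,|A_{r,K}|
  =\frac kr\,|A_{r,K}|,
\]
which is \eqref{eq:main}. If $A$ is a point, then $|A+tK|=t^d|K|$ and equality
holds, all terms being zero when $k<d$.
\end{proof}

For the Gaussian bound we insert a weight into \eqref{eq:key}.

\begin{proof}[Proof of Theorem \ref{thm:2}]
Write $B=B_2^d$. For open $U$ and Borel $g\ge0$, the computation
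\eqref{eq:key} applied to $gf_t/f_t$ gives
\begin{equation}\label{eq:weighted}
  \int_{U_t}g(x)\,\dd x
  =t^d\int_B\int_U\frac{g(u+ty)}{|U\cap(u+t(y-B))|}\,\dd u\,\dd y .
\end{equation}
Take $g=\varphi$ and $t=r+\e$, where $\e>0$. The denominator is at least its
value at $t=r$. In the numerator put $x=u+ry$. Since
$|x+\e y|^2\ge|x|^2-2\e|x|$, we have $\varphi(x+\e y)\le e^{\e|x|}\varphi(x)$.
Using \eqref{eq:weighted} again, now with $g(x)=e^{\e|x|}\varphi(x)$ and $t=r$,
we obtain
\[
  \gamma_d(U_{r+\e})\le(1+\e/r)^d\int_{U_r}e^{\e|x|}\,\dd\gamma_d(x).
\]
The finite measure $e^{\e|x|}\,\dd\gamma_d(x)$ is outer regular, so the argument
in \eqref{eq:outer} extends this inequality from $U$ to $A$. Subtract
$\gamma_d(A_r)$ from both sides. The resulting integrand is non-negative, so we
may integrate it over all of $\R^d$:
\begin{equation}\label{eq:quotient}
  \frac{\gamma_d(A_{r+\e})-\gamma_d(A_r)}{\e}
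  \le\int_{\R^d}\frac{(1+\e/r)^d e^{\e|x|}-1}{\e}\,\dd\gamma_d(x).
\end{equation}
The numerator on the right is convex in $\e$ and vanishes at $\e=0$. Hence for
$\e\le1$ the integrand is at most its value at $\e=1$, which is integrable. By
dominated convergence and the Cauchy--Schwarz inequality,
\[
  \gamma_d^+(\partial A_r)\le\int_{\R^d}\Big(\frac dr+|x|\Big)\,\dd\gamma_d(x)
  \le\frac dr+\sqrt d. \qedhere
\]
\end{proof}

\end{document}
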